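# PSPACE-Hardness of Fixed-Radius Potential Reduction for $L_p$ Minimization and Affine Scaling for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the point returned by the interior-point potential reduction algorithm of Ge, Jiang and Ye for $L_p$ minimization. Fix a rational $0<p<1$ and a step radius at most $1/2$, and start at the analytic center. With data and accuracy written in binary, we prove that it is PSPACE-hard to decide whether the algorithm returns an approximate global minimizer. The mechanism is already present in linear programming. Dikin's affine-scaling algorithm, with any fixed radius at most 1, can simulate every polynomial-space computation from the analytic center, and it is PSPACE-hard to tell which optimal solution it approaches. Both results concern exact steps without line search.

**Keywords** interior-point method · affine scaling · nonconvex programming · PSPACE-hardness

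**MSC2010 Classification Code:** 90C26, 90C51, 90C05, 68Q17

## 1 Introduction

This paper concerns the two problems

$$\text{Minimize } f(x):=\sum_{j=1}^n x_j^p\quad\text{subject to } x\in\mathcal F:=\{x: Ax=b,\ x\ge0\},\tag{1}$$

where $0<p<1$, and

$$\text{Minimize } c^Tx\quad\text{subject to } x\in\mathcal F.\tag{2}$$

Problem (1) is a standard model for sparse reconstruction. Ge, Jiang and Ye [11] showed that it is strongly NP-hard and that every vertex of $\mathcal F$ is a local minimizer. The value of a local method therefore lies in which minimizer it selects. They proposed a potential reduction algorithm started at the analytic center, in the hope that an interior path would avoid the poor vertices. Later work extended the hardness result [6] and the iteration bounds for approximate stationarity [5,13]. Such bounds do not say where the algorithm ends.

For the simplex method this kind of question is well studied. Following Disser and Skutella [9] and Adler, Papadimitriou and Rubinstein [2], Fearnley and Savani [10] proved that finding the solution selected by Dantzig's rule is PSPACE-complete. For interior-point methods, the negative results known to us concern path length or convergence. Continuous affine-scaling trajectories can pass near all vertices of a Klee–Minty cube [14,15], and central paths can have exponentially many turns [3,7]. Their endpoints need not be hard to find. From the analytic center, the continuous affine-scaling trajectory of (2) is the central path, which ends at the analytic center of the optimal face [1].

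We show that the discrete algorithms behave very differently. With a fixed step radius and a central starting point, Dikin's algorithm [8] can carry out any polynomial-space computation while solving a linear program. The computation is driven by the discretization error. The algorithm of [11] does the same on (1) when its accuracy parameter is exponentially small, and deciding whether it returns an approximate global minimizer is then PSPACE-hard.

### 1.1 Notation and Preliminaries

In all our instances the data are rational, and $\mathcal F$ is bounded and contains a positive point. Let $X=\mathrm{Diag}(x)$, and let $\Pi_x(g)$ be the orthogonal projection of $Xg$ onto the null space of $AX$. The *step of radius $\beta$* for the gradient $g$ is

$$\Delta x=-hX\Pi_x(g),\qquad h=\beta/\|\Pi_x(g)\|.\tag{3}$$

It minimizes $g^T\Delta x$ subject to $A\Delta x=0$ and the bound $\|X^{-1}\Delta x\|\le\beta$ on the *local norm*.

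*Affine scaling* takes $g$ to be the gradient of the objective. *Potential reduction* [11] takes $g=\nabla\phi$, where

$$\phi(x)=\rho\log f(x)-\sum_j\log x_j,$$

and stops when $\|\Pi_x(\nabla\phi)\|\le1$. For $\beta\le1/2$ every step lowers $\phi$ by a constant, and accuracy $\epsilon$ is obtained by choosing $\rho\ge2n/\epsilon$ [11, Section 4]. The other stopping test in [11], $f(x)\le\epsilon$, never applies here because our instances have $f>1$.

A feasible $x$ is an *$\epsilon$-minimizer* if $f(x)-\min_{\mathcal F}f\le\epsilon(\max_{\mathcal F}f-\min_{\mathcal F}f)$. A *central start* is a feasible point whose entries are within a factor 2 of those of the analytic center.

We describe polytopes by affine functions, called *walls*, that are required to be nonnegative. Taking positive multiples of the walls as variables gives the standard form. For a wall $x$ and a step $\Delta$, put

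$$a=1/x,\qquad \delta(x)=\Delta x/x,\qquad \xi(x)=-\Delta x/x^2.$$

We call $\xi$ the *multiplier* of the wall. Then $|\xi|\le\beta a$ and

$$\Delta a=\frac{\xi}{1+\delta}=\xi+\frac{\xi^2}{a-\xi}.\tag{4}$$

Listing every wall $10^4$ times has the same effect on the steps as replacing $\beta$ by $\beta/100$ and $\rho$ by $\rho/10^4$. It multiplies the resulting stopping quantity by 100. We always do this and analyze one copy, so **in the proofs $\beta\le1/100$**.

**Lemma 1** *Let two walls have reciprocals $a,a'$ and multipliers $\xi,\xi'$, and let $\xi_*$ be the multiplier of the larger wall. Then*

$$\Delta(a-a')=-\gamma(a-a')+\lambda(\xi-\xi'),\qquad \gamma=\frac{\xi_*^2}{(a-\xi_*)(a'-\xi_*)},$$

*where $0.98\le\lambda\le1.03$ and $0\le\gamma\le1.03\beta|\xi_*|/\max(a,a')\le0.001$.*

*Proof* Apply (4) to both walls with the multiplier $\xi_*$. This gives the first term. Then restore the true multiplier of the smaller wall, noting that the derivative of (4) in $\xi$ lies between $(1+\beta)^{-2}$ and $(1-\beta)^{-2}$. ∎

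Section 2 states the theorems and gives the instances. Sections 3 and 4 analyze their clock and their memory. Section 5 completes the proofs.

## 2 Hardness

The idea can be seen in a cost-free variable $z$ between two walls $\omega\pm z$. The continuous flow conserves $\theta=1/(\omega-z)-1/(\omega+z)$. Moving the walls apart therefore amplifies a small bias until $z/\omega$ is nearly $\pm1$. By Lemma 1, discrete steps also multiply $\theta$ by factors $1-\gamma$, so a long run of steps erases its old value. Erasing, applying a bias and amplifying make a clocked threshold gate, much as in Goto's parametron [12].

The clock is a Klee–Minty cube, attached to a polygon in the manner of a deformed product [4]. Redundant constraints, as in [7], place the analytic center fairly near the boundary. Each corner of the polygon then brings the iterates nearer by a constant factor. A related attraction to a curved boundary appears in [16].

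**Theorem 1** *Fix $0<\beta\le1$ and a language in PSPACE. From any input one can construct in polynomial time a linear program (2) with the following property. Under affine scaling with radius $\beta$ from any central start, the objective converges to its minimum, and $x_1,x_2$ converge to positive limits. The limits satisfy $x_1>2x_2$ if the input is in the language, and $x_2>2x_1$ otherwise.*

**Theorem 2** *Fix a rational $0<p<1$, a radius $0<\beta\le1/2$ and a language in PSPACE. From any input one can construct in polynomial time an instance of (1) and positive rationals $\rho_0,\epsilon_0$, written in binary, with the following property. Let $x$ be returned by potential reduction with any $\rho\ge\rho_0$ from any central start.*

- *If the input is in the language, then $x_1>2x_2$ and $x$ is an $\epsilon_0$-minimizer.*
- *Otherwise $x_2>2x_1$ and $x$ is not an $\epsilon_0$-minimizer.*

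*The same holds for all sufficiently late iterates of affine scaling on (1).*

### 2.1 The Instances

Take a polynomial-space Turing machine that halts in a stationary configuration, with its answer in a fixed *output bit*. Encode configurations by bits $\pm1$, and let $\sigma^*$ be the answer, with $+1$ for acceptance.

Each bit of the next configuration depends on boundedly many current bits, so it is an OR of ANDs of literals. Create a *first bank* of cells for the ANDs and a *second bank* for the configuration. Cell $i$ computes the sign of an odd integer $c_{i0}+\sum_jc_{ij}\sigma_j$, where the $\sigma_j$ are the bits in the other bank. Let $\sigma^0$ be the initial configuration.

Choose $d$, polynomial in the input length, that bounds the number of cells and every $|c_{i0}|+\sum_j|c_{ij}|$, and such that the machine halts within $2^{d-2}$ steps. Asymptotic notation refers to $d\to\infty$ with $\beta,p$ fixed, and $d$ is taken sufficiently large. Put

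$$\Lambda=4^d,\quad N=5^d,\quad M=d^5,\quad \alpha=2^{-d^2},\quad \eta_j=\alpha^{2(d-j)},$$
$$\iota=2^{-d^4},\quad E=d^2/\iota,\quad H=2^{d^6}.$$

Note that $2^{O(d)}=\alpha^{-o(1)}$. The coordinates are $y,Y,q_0,\dots,q_d$, and one $z_i$ for each cell.

*The cube.* With $q_{-1}=0$, level $j=0,\dots,d$ has the walls

$$l_j=q_j-q_{j-1},\qquad u_j=2\cdot3^j-q_j-q_{j-1}.$$

On the cube $l_j+u_j\ge2$. The functions $\psi_\pm=\pm q_d-\sum_{j<d}\eta_jq_j$ satisfy $|\psi_\pm|\le\Lambda/4$.

*The polygon.* Its walls are

$$P_k=Y-ky+\Lambda k^2\quad(-1\le k<M),\qquad P_M=Y-My+\Lambda M^2-\psi_+,$$
$$Q=(2M+1)\Lambda-y-\psi_-,\qquad F=4M\Lambda-y,$$

together with $M^{13}$ copies of $C=M^{10}\Lambda-Y$.

*The cells.* The first bank is attached to $l_0$, and its cells have $\omega_i=l_0+\iota$ and $\bar\omega_i=l_0+\alpha^8$. The second bank is attached to $u_0$ in the same way. Let $\omega_i'$ be the value of $\omega$ in the other bank. The input of cell $i$ is

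$$I_i=c_{i0}\omega_i'+\sum_jc_{ij}z_j+\begin{cases}0&\text{in the first bank},\\ 4d\,\sigma_i^0u_d&\text{in the second bank}.\end{cases}$$

Its four walls are

$$K_i^\pm=\omega_i\pm z_i,\qquad G_i^\pm=\bar\omega_i\pm m_i,\qquad\text{where } m_i=\alpha^2z_i+\alpha^9I_i.$$

The other constraints imply $|m_i|\le\alpha^{1-o(1)}\bar\omega_i$, so the walls $G_i^\pm$ are redundant. We write $\theta_i=1/K_i^--1/K_i^+$.

The polytope has interior points and polynomial encoding length, and every wall is at most $2^{O(d)}$ on it. The linear objective will be $F$, so we are maximizing $y$. The optimality gap is

$$\Gamma=Q+u_d+\sum_{j<d}\Big(1-\sum_{i=j}^{d-1}\eta_i\Big)l_j,$$

because $\Gamma+y$ is constant and $\Gamma=0$ is attainable.

Call a step *regular* if $\sum_x\delta(x)^2=\beta^2$ and, for some $h>0$,

$$\Big\|\sum_x\xi(x)\nabla x+h\nabla y\Big\|\le\alpha,\tag{5}$$

where the sums run over all walls. For affine scaling with objective $F$, the left side is zero by (3). Pairing (5) with the displacement gives

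$$h\,\Delta y=(1+o(1))\beta^2.\tag{6}$$

In particular $y$ increases.

**Proposition 1** *Consider a finite sequence of regular steps from a central start, with $\Gamma>\iota$ at every iterate except possibly the last. It has fewer than $N$ steps, and all walls stay above $1/H$. If the last iterate has $\Gamma\le\iota$, then there were at least $2^d$ steps, and the output cell satisfies $\sigma^*\theta\ge\alpha^{-2}$ there.*

In Sections 3 and 4 we fix such a sequence. By truncating it, we may assume that it has at most $N$ steps.

## 3 The Clock

*Strip $k$* is the region $2k\Lambda\le y<2(k+1)\Lambda$ for $0\le k<M$. Strip $-1$ is $y<0$, and strip $M$ is $y\ge2M\Lambda$. The *tight* polygon walls are $P_k,P_{k+1}$ in strip $k<M$, and $P_M,Q$ in strip $M$. Taking differences of the $P_i$ shows that on the closure of a strip all other polygon walls, except possibly $C$, are at least $\Lambda/2$.

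**Lemma 2** *Initially all walls are at least $1/\mathrm{poly}(d)$. Throughout, $y>-2\Lambda$ and $C\ge\Lambda$. The first iterate with $y\ge2(M-1)\Lambda$, if there is one, lies in strip $M-1$ and has $1/P_{M-1}\ge2^{\Omega(d^5)}$.*

*Proof* At the analytic center $\sum_x\nabla x/x=0$. It follows that every wall is at least $1/n$ times its maximum, and each maximum is at least 1. The $y$-component of the identity reads

$$1/P_{-1}=\sum_{k\ge1}k/P_k+1/Q+1/F.$$

Thus $P_{-1}\le P_1$, so $y\le0$ and $\sum_{k\ne0}1/P_k=O(M/\Lambda)$. Let $S=\sum_k1/P_k$. The $Y$-component gives $S=M^{13}/C\ge M^3/\Lambda$, whence $Y=P_0\le2\Lambda/M^3$. A central start therefore has $Y\le4\Lambda/M^3$. This gives $S\ge M^3/(4\Lambda)$ and, since $P_{\pm1}\ge0$, $|y|<2\Lambda$.

Suppose an iterate has $S\ge M^3/(8\Lambda)$. Then some $P_i$ is $o(\Lambda)$, so $Y\le3M^2\Lambda$ and $C\ge M^{10}\Lambda/2$. As $|\Delta Y|\le\beta Y$, we get $M^{13}|\xi(C)|\le4M^{-5}/\Lambda$. The $Y$-component of (5), together with (4), gives

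$$\Delta S\ge-\frac{5M^{-5}}{\Lambda}+\sum_k\frac{\delta(P_k)^2}{2P_k}.\tag{7}$$

In strip $k<M$, the $y$-component of (5) plus $k$ times the $Y$-component gives $h=\xi(P_{k+1})+O(M^2/\Lambda)\le S$. So $\Delta y\ge\beta^2/(2S)$ by (6). The negative term in (7) therefore lowers $\log S$ by $O(M^{-5}\Delta y/\Lambda)$, which sums to $o(1)$.

Now consider the step that passes $y=(2k+1)\Lambda$, where $1\le k\le M-2$. At the crossing point $P_k=P_{k+1}$, and the other $P_i$ are at least $\Lambda/2$. Before the step, $1/P_k$ and $1/P_{k+1}$ thus lie in $[0.48S,0.52S]$. In particular, different $k$ give different steps. Since $\Delta y=\Delta P_k-\Delta P_{k+1}$, one of the two walls has $|\delta|\ge\beta^2/9$. The sum in (7) is then at least $\beta^4S/400$.

Hence the assumed bound on $S$ persists, and $S\ge2^{\Omega(M)}$ once $y\ge2(M-1)\Lambda$. In strip $M$, (7) allows a further loss of at most $N$. Finally, at $y=2(M-1)\Lambda$ only $P_{M-1}$ can be below $\Lambda/2$. The step that passes this value therefore ends with $1/P_{M-1}\ge S/2$, and so ends in strip $M-1$. ∎

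Level $j$ is *lower* ($e_j=1$) if $l_j\le u_j$, and *upper* ($e_j=-1$) otherwise. Its *tight* wall is $l_j$ or $u_j$ accordingly, with reciprocal $\tau_j$ and multiplier $\xi_j$. Its other wall is at least 1. A change of $e_j$ is a *switch*. Just before and after a switch, $\tau_j\le1.03$.

The tight walls and the $z_i$ form an affine coordinate system. In it, write $-y=\text{const}+\sum_{x\text{ tight}}s(x)\,x$.

- In strip $k<M$, $s(P_k)=-1$ and $s(P_{k+1})=1$. In strip $M$, $s(P_M)=0$ and $s(Q)=1$.
- The coefficients $s_j$ of the cube vanish before strip $M-1$. Afterwards $e_ds_d$ equals $1$ in strip $M-1$ and $-1$ in strip $M$, and $e_js_j=s_{j+1}-\eta_j$ for $j<d$.

In the last two strips, therefore, $|s_j|=1+o(1)$, and $e_js_j$ depends only on the strip and the levels above $j$.

**Lemma 3** *For each cell, $J=\xi(K^-)-\xi(K^+)$ satisfies*

$$J=(4+o(1))\frac{\alpha^{11}I\,\Delta\bar\omega}{\bar\omega^3}+O\Big(\frac{\alpha^{11}|\Delta I|}{\bar\omega^2}+\frac{\alpha^4}{\bar\omega}+d^2\alpha\Big).\tag{8}$$

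*In particular $|J|\le\alpha^{-5-o(1)}$ and $\bar\omega|J|\le\alpha^{1-o(1)}$. Every tight wall outside level 0 has $\xi=sh+O(d)$, and $\xi_0=s_0h+O(d\min(\tau_0,1/\iota))$.*

*Proof* The $z_i$-component of (5) gives $J=\alpha^2(\xi(G^+)-\xi(G^-))+O(d^2\alpha)$. The last term includes the cells that read $z_i$. Moreover

$$\xi(G^+)-\xi(G^-)=\frac{4m\bar\omega\,\Delta\bar\omega-2(\bar\omega^2+m^2)\Delta m}{(\bar\omega^2-m^2)^2}.$$

Substituting for $m$ and using $|z|,|\Delta z|\le\bar\omega$ gives (8).

Next write (5) in the coordinates above. A non-tight cube wall has $|\xi|\le1$ and partial derivatives of size at most 2. The non-tight polygon walls together contribute $\mathrm{poly}(d)/\Lambda=o(1)$. The dependence of the cells on $u_d$ also contributes $o(1)$. This proves the claim outside level 0.

For level 0, let $\mathcal D$ consist of $l_0,u_0$ and the cell walls, regarded as functions of $q_0$, $u_d$ and $z$. The same argument gives

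$$\sum_{x\in\mathcal D}\xi(x)\,\partial x/\partial q_0=e_0s_0h+O(d).\tag{9}$$

The larger of $K^\pm$ is at least $\omega$, and $|J|\le1/\omega$. Each cell therefore contributes $O(1/\omega)$ to (9), and $1/\omega\le\min(\tau_0,1/\iota)$. ∎

From the first iterate in strip $M-1$ onward, let the *time* $t$ be the sum of the values of $h$ used since that iterate. Define

$$r_j=e_j\tau_j,\qquad w_j=\tau_{j+1}-r_j\quad(j<d),\qquad w_d=t.$$

Below, $1\pm\kappa$ denotes a number in $[1-\kappa,1+\kappa]$. By (4) and Lemma 3,

$$\Delta r_j=(1\pm0.02)\,\mathrm{sign}(e_js_j)\,h+O(E),\qquad h\le0.02\tau_j+O(E).\tag{10}$$

For $j<d$, Lemma 1 and (4) give

$$\Delta w_j=(1\pm0.03)\eta_jh+O(E)+\begin{cases}-\gamma_jw_j&\text{if level $j$ is lower},\\ \zeta_j&\text{if level $j$ is upper}.\end{cases}\tag{11}$$

Here $\gamma_j$ is the factor of Lemma 1 for the tight walls of levels $j$ and $j+1$, and

$$\gamma_j\le\frac{0.011h+O(E)}{\max(\tau_j,\tau_{j+1})},\qquad 0\le\zeta_j\le\min\{0.001w_j,\ 0.021h+O(E)\}.$$

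A switch adds only $O(1)$ to these formulas. We put $\gamma_j=0$ if level $j$ is upper or $j=d$. For all $j\le d$ we have $|\Delta w_j|\le h+O(E)$.

**Lemma 4** *If strip $M$ is reached, at time $t_1$, then $t_1\ge2^{\Omega(d^5)}$. At that moment all levels are lower, $t_1/2\le\tau_j\le1.03t_1$, and $w_j=(1\pm0.2)\eta_jt_1$.*

*Proof* In strip $M-1$ the reciprocal $1/P_{M-1}$ falls from $2^{\Omega(d^5)}$ to below 1, by at most $h+O(d)$ per step. This bounds $t_1$ from below.

Before that strip $\xi_j=O(E)$, so $\tau_j\le E^2$ at time 0. By (10), $\tau_j\le1.02t+2E^2$ thereafter. Suppose that all levels above $j$ are lower whenever $t\ge t'$, where $t'\ge E^2$. The first iterate with $t\ge t'$ has $t\le2t'$, and from then on $e_js_j>0$. Hence $r_j\ge0.98t-6t'\ge t/2$ for $t\ge13t'$. By downward induction, all levels are lower with $\tau_j\ge t/2$ once $t\ge E^3$.

From that moment (11) gives $|w_j|\le1.03\eta_jt+O(E^3)$, and so $|\gamma_jw_j|\le0.03\eta_jh+O(E^3)$. Summing (11) yields $w_j=(1\pm0.1)\eta_jt+O(E^4)$. ∎

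The next lemma shows that the discretization errors never disturb the order of the levels.

**Lemma 5** *In strip $M$, the ratios $R_j=w_j/w_{j+1}$ satisfy $\eta_j^2\le R_j\le2\alpha$ for all $j<d$. In particular $w_0\ge E^{10}$.*

*Proof* Initially $\alpha^2/2\le R_j\le2\alpha^2$. Suppose the bounds fail, and consider the iterates before the first failure. There $w_j\ge t_1\prod_i\eta_i^2\ge E^{10}$, so an error $O(E)$ has relative size $o(1/N)$. By (11), one step takes $R_j$ to a value between

$$\min(R_j/1.01,\ \alpha^2/2)\quad\text{and}\quad\max(1.01R_j,\ 2\alpha^2).\tag{12}$$

*Step 1: windows.* We claim that

$$\tau_i\le w_i/4\quad\Longrightarrow\quad \tau_{i'}\ge\tfrac34w_{i'-1}\ \text{ for all } i'>i,\quad\text{and}\quad 1/Q\ge t/8.\tag{13}$$

Indeed, $\tau_{i+1}=w_i\pm\tau_i$ lies between $3w_i/4$ and $w_{i+1}/4$. Repeating this gives the first assertion and $\tau_d\le t/4$. By (10) and Lemma 4, the latter requires $t-t_1\ge t/7$. Since $\Delta(1/Q)\ge h-O(d)$, the second assertion follows.

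Fix $j<d$. Take an iterate with $\tau_{j+1}\le2\alpha w_{j+1}$, and let $\hat w$ be its value of $w_{j+1}$. Its *window* consists of the iterates under consideration that lie within time $\hat w/10$ of it. In the window

$$\tau_{j+1}\le\hat w/9,\qquad w_{j+1}=(1\pm0.11)\hat w.$$

By (13), no level above $j+1$ switches there. So by (10), $r_{j+1}$ moves in one direction at speed $1\pm0.02$, up to a total error $O(NE)$. By Lemma 4, the window does not contain the first iterate of strip $M$. Its earliest iterate therefore has $\tau_{j+1}\ge\hat w/12$.

*Step 2: the lower bound.* We first show that

$$w_j\ge\eta_j\tau_{j+1}/4-O(NE).\tag{14}$$

This holds initially. If $w_j>\eta_j\tau_{j+1}$, it holds after one more step by (11). If $w_j\le\eta_j\tau_{j+1}$, then level $j$ is lower and $\Delta w_j\ge0.9\eta_jh-O(E)$. In that case $w_j-\eta_j\tau_{j+1}/4$ falls by at most $O(E)$.

Suppose $R_j$ is about to fall below $\eta_j^2$. Then $R_j\le2\eta_j^2$ by (12), and $\tau_{j+1}\le2\alpha w_{j+1}$ by (14). At the earliest iterate of the resulting window, (14) gives $w_j\ge\eta_j\hat w/50$.

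Apart from errors $o(1/N)$, $\log w_j$ falls only when level $j$ is lower, and then by at most $0.012h/\tau_{j+1}$. In such steps $\tau_{j+1}\ge w_j\ge\eta_j^2\hat w/2$. By Step 1, $\tau_{j+1}$ traverses this range at most once in each direction, so these steps have $\sum h/\tau_{j+1}\le6\log(1/\eta_j)$. Thus $R_j\ge\eta_j^{1.1}/50$, a contradiction.

*Step 3: the upper bound.* Suppose $R_j$ is about to exceed $2\alpha$. By (12), the failure is preceded by an interval of iterates on which $\alpha\le R_j\le2\alpha$, beginning with $R_j\le1.01\alpha$. The terms $\eta_jh$ and $\eta_{j+1}h$ in (11) have ratio $O(\alpha^2)$, so on this interval they can only lower $R_j$.

If level $j$ is lower, it follows that

$$\Delta\log R_j\le\log\frac{1-\gamma_j}{1-\gamma_{j+1}}+o(1/N)\le o(1/N).\tag{15}$$

For the second inequality we may assume $\gamma_{j+1}>0$. Then $\tau_j<\tau_{j+1}<\tau_{j+2}$, so

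$$\gamma_j\ge\frac{\xi_j^2}{(\tau_{j+1}-\xi_j)^2},\qquad \gamma_{j+1}\le\frac{\xi_{j+1}^2}{(\tau_{j+1}-\xi_{j+1})^2}.$$

The two fractions differ by $O(\alpha^2)$, since $|\xi_j-\xi_{j+1}|/\tau_{j+1}=O(\alpha^2)$.

If level $j$ is upper, then $\tau_{j+1}\le w_j\le2\alpha w_{j+1}$ and $\Delta\log R_j\le0.03h/w_j+o(1/N)$. By (15), the interval contains such an iterate. Take the first one, with its window. The steps of the interval in this window at which level $j$ is upper last a total time at most $5\alpha\hat w$. They multiply $R_j$ by less than $1.2$, which is not enough to reach $2\alpha$. So the interval continues beyond the window.

In the later half of the window, $\tau_{j+1}$ climbs from $10\alpha\hat w$ to $\hat w/20$. During this climb level $j$ is lower. Also $1/Q$ and all $\tau_i$ are at least $\tau_{j+1}/2$, by (13) and $\tau_i\ge\tau_{i+1}-w_i$. Since $-\Delta y=\sum s(x)x\delta(x)$, equation (6) gives $h=\Omega(\tau_{j+1}/\sqrt d)$.

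Moreover $\gamma_j\ge0.9h^2/\tau_{j+1}^2$. Either $\gamma_{j+1}=0$ or $\tau_{j+2}\ge16\tau_{j+1}$, so $\gamma_{j+1}\le\gamma_j/4$. By (15), the climb lowers $\log R_j$ by

$$\Omega(d^{-1/2})\sum h/\tau_{j+1}=\Omega\big(d^{-1/2}\log(1/\alpha)\big)=\Omega(d^{3/2}).$$

This contradicts $\alpha\le R_j\le2\alpha$. ∎

**Lemma 6** *The following hold in strip $M$.*

*(a) Each switch of level 0 ends a run of steps, called a* rise*, in which its tight wall grows from below $\iota$ to at least 1 with $\delta=\Omega(1/d)$ in every step. During a rise, the other tight cube walls are $O(E^{-10})$.*

*(b) If $\Gamma\le\iota$ is reached, then level $d$ switches exactly once. Level 0 is lower at that moment, and it switches at least $2^{d-1}$ times before it and at least $2^{d-1}$ times after it.*

*Proof* Suppose $\tau_j\le E^3$. By Lemma 5, level $j-1$, if it exists, is upper, and all levels below that are lower. By Lemma 5 and (13), $Q$ and the tight walls of all levels other than $j$ are $O(E^{-10})$. Lemma 3 gives $h=O(d\max(\tau_j,1))$. So by (6), the tight wall $x$ of level $j$ satisfies

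$$s_j\Delta x=-(1+o(1))\beta^2/h.\tag{16}$$

Meanwhile $l_j+u_j$ changes by only $O(dE^{-10})$. A switch therefore requires $s_j<0$, and it makes $s_j>0$. Hence a level cannot switch twice unless a higher level switches in between.

For (a), go back from the switch for as long as $\tau_0\le E^3$. No other switch occurs in this run, and it begins with the tight wall below $2E^{-3}<\iota$. Now apply (16) with $h=O(d\tau_0)$.

For (b), level $d$ is lower at the start and upper at the end, and it cannot switch twice. Level $j-1$ is upper at each switch of level $j$. It is lower at the start, at the end, and at each switch of a level above $j$. So every switch of level $j$ is enclosed by its own two switches of level $j-1$, with no switch of a level above $j$ between them. The count follows by induction. ∎

**Lemma 7** *All walls stay above $1/H$, and the sequence has fewer than $N$ steps.*

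*Proof* Let $a_k$ be the largest reciprocal of a polygon or cube wall on entering strip $k<M$. There $\Delta(1/P_k)\le-0.98h+O(d)$, so the values of $h$ in the strip sum to at most $2a_k+O(Nd)$. Each of these reciprocals grows by at most $2h+O(E)$ per step, so they stay below $5a_k+E^2$.

In strip $M$, suppose $t\ge5t_1$. Then $r_d\le-t/2$ and $1/Q\ge t/2$. By Lemma 5, the other levels are lower with $\tau_j\ge t/4$. Hence $\Gamma\le\iota$, and the sequence has ended. So $t\le6t_1$ throughout, and the polygon and cube reciprocals are at most $2^{O(M)}$.

For the cells, Lemmas 1 and 3 give

$$|\theta_i|\le\alpha^{-5-o(1)},\tag{17}$$

and $1/K_i^\pm\le|\theta_i|+1/\iota$ and $1/G_i^\pm\le2\alpha^{-8}$. This proves the first claim.

By (6), at most $\mathrm{poly}(d)4^d$ steps have $h\le d^2$. Consider a run of consecutive steps with $h>d^2$. By Lemma 3, the strip does not change in it, and no level with $s_j\neq0$ switches. Each tight wall with $s\ne0$ has $hx=O(d)$ and, outside level 0, has $s\delta<0$.

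Level 0 can violate the last inequality only slightly. Expand $\sum_{\mathcal D}\xi\Delta x=-\sum_{\mathcal D}\delta^2$ using (9) and the $z$-components of (5). For the tight wall $x$ of level 0 this gives

$$(s_0h+O(d))\Delta x\le-\delta(x)^2+\alpha^{1-o(1)}.$$

Thus $s_0\delta(x)>0$ implies $|\delta(x)|\le\alpha^{1/3}$.

By (6), $-\sum s(x)\,hx\,\delta(x)=(1+o(1))\beta^2$. Consequently $\sum\mathrm{sign}(s(x))\log(1/x)$ grows by $\Omega(1/d)$ in each step of the run. This sum is polynomially bounded by the first claim, so the run has polynomial length. The total number of steps is at most $\mathrm{poly}(d)4^d<N$. ∎

## 4 The Memory

**Lemma 8** *(a) In a step with $\omega_i\ge1$, $\theta_i$ changes by $O(1)$.*

*(b) Suppose that the wall to which cell $i$ is attached makes a rise. Let $\sigma\in\{1,-1\}$, and suppose that $\sigma I_i\ge1/2$ before each step of the rise. Then $\sigma\theta_i\ge\alpha^{-3+o(1)}$ at its end.*

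*Proof* We drop the index. In (a), the larger of $K^\pm$ is at least 1 and $|J|\le1$, so both multipliers are $O(1)$.

For (b), Lemma 1 gives $\Delta\theta=-\gamma\theta+\lambda J$. Put $\chi=\Delta\omega/\omega$. The identity $\Delta K^++\Delta K^-=2\Delta\omega$ reads

$$2\Delta\omega=-\xi_*\big((K^+)^2+(K^-)^2\big)\pm J\min(K^+,K^-)^2.$$

Therefore

$$|\chi|/2-\omega|J|\ \le\ \omega|\xi_*|\ \le\ |\chi|+\omega|J|.\tag{18}$$

If $\chi=\Omega(1/d)$, it follows that $\gamma\le2\chi^2$. If in addition $\omega|\theta|\le1$, then $K^+K^-\ge3\omega^2/4$, and so $\gamma\ge\chi^2/8$.

Applied to any cell $j$, (18) also gives $|\Delta z_j|\le O(|\Delta q_0|)+\alpha^{1-o(1)}$. During a rise $|\Delta u_d|=O(|\Delta q_0|+dE^{-10})$. Thus $|\Delta I|\le\mathrm{poly}(d)\bar\omega+\alpha^{1-o(1)}$. Since $\bar\omega\ge\alpha^8$, formula (8) becomes

$$\sigma J\ \ge\ \alpha^{11}\Delta\bar\omega/\bar\omega^3-\alpha^{-2-o(1)}\bar\omega^{-1/4},\tag{19}$$

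and the first term is positive. Let $V=\sigma\theta\alpha^3\bar\omega^{1/4}$. We follow it through three parts of the rise.

*Erasing.* While the rising wall goes from $\iota$ to $\alpha^8$, we have $\chi=\Omega(1/d)$ and $\sum\chi=\Omega(d^4)$. Also $\omega|\theta|\le1$ by (17). Hence $\prod(1-\gamma)\le e^{-\Omega(d^3)}\le\alpha^{10}$. By (17) and (19), $\sigma\theta\ge-\alpha^{-4-o(1)}$ when the wall first reaches $\alpha^8$. That is, $V\ge-\alpha^{1-o(1)}$.

*Writing.* In the next step $\bar\omega=\Theta(\alpha^8)$ and $\Delta\bar\omega/\bar\omega=\Omega(1/d)$. So $\sigma J=\Omega(\alpha^{-5}/d)$, and after this step $V=\Omega(1/d)$.

*Amplifying.* In the remaining steps $\Delta\bar\omega/\bar\omega\ge\chi/2$. Since $\chi\le1/100$, we have $(1-2\chi^2)(1+\chi/2)^{1/4}\ge1$. By (19), $V$ loses at most $\alpha^{1-o(1)}$ per step. So $V=\Omega(1/d)$ at the end, where $\bar\omega\le3$. ∎

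*Proof of Proposition 1* The bounds on the walls and on the number of steps are Lemmas 7 and 6(b).

Say that a cell *holds* $\sigma$ if $\sigma\theta\ge\alpha^{-2}$. Then $|z-\sigma\omega|\le\alpha^2$. By Lemma 8, a bit written during a rise is held for as long as the attached wall stays at least 1. This period includes the next rise, which belongs to the other bank.

Before level $d$ switches, $u_d\ge1$. The term $4d\sigma_i^0u_d$ then dominates the rest of $I_i$, which has size at most $3d$. So every rise of $u_0$ writes the initial configuration into the second bank, whatever the cells contained. By Lemma 6(b), the last rise before level $d$ switches is of this kind.

In every later rise $u_d=O(E^{-10})$. If the other bank holds the bits $\sigma_j$, then

$$I_i=\omega_i'\Big(c_{i0}+\sum_jc_{ij}\sigma_j\Big)+o(1),\qquad\omega_i'\ge1.$$

By Lemma 8(b), each pair of rises performs one step of the machine. There are at least $2^{d-2}$ pairs, and level 0 is lower at the end. The second bank then holds the halting configuration. ∎

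## 5 The Interior-Point Algorithms

It remains to show that the answer survives after $\Gamma\le\iota$. At such a point define the *test displacement* by three conditions:

- $\Delta x=-x$ for $x=Q,u_d,l_0,\dots,l_{d-1}$;
- the smaller of $P_M$ and $C$ does not change;
- $\Delta z_i=z_i\Delta\omega_i/\omega_i$ for every cell.

Then $\Delta\Gamma=-\Gamma$. The $d+2$ listed walls and the walls $K_i^\pm$ have $|\delta|\le1$. Every other wall that moves is at least $\alpha^8/2$ and moves by at most $\mathrm{poly}(d)\iota$. So the test displacement has local norm at most $d$.

*Proof of Theorem 1* Take the objective $F$, and let $x_1,x_2$ be the walls $K^+,K^-$ of the output cell. All steps are regular. By Proposition 1, the algorithm reaches $\Gamma\le\iota$ with the output cell holding $\sigma^*$. Comparison with the test displacement shows that every further step multiplies $\Gamma$ by at most $1-\beta/d$.

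In the next $N$ steps the output cell has $\omega\ge1$. As in Lemma 8(a), $\sigma^*\theta$ stays above $\alpha^{-2}/2$.

Since $z$ has no cost, the displacement $\Delta z$ in (3) minimizes the sum of $\delta^2$ over the cell walls, given the other displacements. The cube coordinates move by $O(d\Gamma)$. Comparing with $\Delta z_i=z_i\Delta\omega_i/\omega_i$ gives $|\delta(K^\pm)|\le\mathrm{poly}(d)\Gamma/\iota$. Over all steps after those $N$, these bounds sum to $o(1)$. Thus $K^+$ and $K^-$ converge to positive limits, and their ratio changes by a factor $1+o(1)$. ∎

*Proof of Theorem 2* Take as variables $F$, the multiples $x_1=\kappa K^+$ and $x_2=2\kappa K^-$ of the output walls, and $\kappa'$ times every other wall. Put $\nu=\kappa^p$ and $H'=2^{d^8}$. Choose $\kappa,\kappa',\rho_0$ of polynomial length so that, for the single copy being analyzed,

$$H^{-4}\le\nu\le H^{-3},\qquad(\kappa')^p\le H'^{-3},\qquad\rho\ge H'^3.$$

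In terms of the walls, $f=\sum_x\nu_xx^p$ with weights $1,\nu,2^p\nu,(\kappa')^p$. Up to a positive factor, the gradient used in (3) is the unit vector of $F$ plus the vector $\pi$ given by

$$\pi_x=\nu_x(F/x)^{1-p}-\mu/x\quad(x\ne F),\qquad \pi_F=-\mu/F,\qquad\mu=\frac{fF^{1-p}}{p\rho}.$$

Call this gradient $g$. The stopping quantity is $\|\Pi_x(g)\|/\mu$, and affine scaling is the case $\mu=0$. By (3),

$$\sum_x(\xi(x)-h\pi_x)\nabla x=-h\nabla y.\tag{20}$$

*The computation.* Suppose all walls are at least $1/H$. A unit displacement of $y$ has local norm at most $\mathrm{poly}(d)H$, while $\|X\pi\|\le2^{O(d)}H^{-3}$. Hence $\|\Pi_x(g)\|\ge1/(\mathrm{poly}(d)H)$. So the algorithm does not stop, and $h\le\mathrm{poly}(d)H$. Also $h|\pi_x|\le2^{O(d)}/H$, so the step is regular by (20). By induction and Proposition 1, the algorithm reaches $\Gamma\le\iota$ with the output cell holding $\sigma^*$.

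*Closing the gap.* Consider an iterate at which $\nu\alpha^p\le\Gamma\le\iota$, the smaller output wall is at most $2\alpha^2$, and all walls are at least $1/H'$. A displacement of local norm at most 1 moves both output walls by $O(\alpha^2)$. It therefore satisfies

$$\Big|\sum_x\pi_x\Delta x\Big|\le\nu\alpha^{2p-o(1)}=o(\Gamma/d).$$

Comparison with the test displacement shows that $\|\Pi_x(g)\|\ge\Gamma/(2d)>\mu$, and that the step multiplies $\Gamma$ by at most $1-\beta/(2d)$.

At such an iterate $\sigma^*(\pi_{K^-}-\pi_{K^+})\ge\nu$, which dominates the entries of $\pi$ for all the walls $G_i^\pm$. The output component of (20) then gives $\sigma^*J\ge-1$. So the reciprocal of the smaller output wall falls by at most 2.

The assumed bounds on the walls thus persist for the $O(d^7)$ steps needed to reach $\Gamma<\nu\alpha^p$. Call the resulting iterate $\hat x$.

*Trapping the answer.* For the output cell put $v=z/\omega$, and let

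$$T(v)=(1+v)^p+2^p(1-v)^p.$$

Let $F_*$ be the minimum of $F$, and put $\omega_*=2+\iota$. On the whole polytope, $F^p\ge F_*^p+2^{-O(d)}\Gamma$ and $\omega^p\ge\omega_*^p-O(\Gamma)$. Since $\nu\le H^{-3}$, this gives

$$f\ge F_*^p+\nu\omega_*^pT(v).\tag{21}$$

At $\hat x$ we have

$$f\le F_*^p+\nu\omega_*^pT(\sigma^*)+O(\nu\alpha^p).\tag{22}$$

The bound (22) also holds at all later iterates. For affine scaling, $f$ decreases by concavity. For potential reduction, $\phi(x)\le\phi(\hat x)$ gives $\rho\log(f(x)/f(\hat x))\le\mathrm{poly}(d)$.

The function $T$ has infinite inward slope at both ends of $[-1,1]$. So there are constants $0<c_1<1/10$ and $c_2>0$ such that

$$T(v)\ge T(\sigma^*)+c_2\quad\text{whenever}\quad c_1\le1-\sigma^*v\le2c_1.$$

By (21) and (22), no iterate after $\hat x$ lies in this band. One step changes $1-\sigma^*v$ by at most 3%, so the band cannot be crossed either. Hence $1-\sigma^*v<c_1$ from $\hat x$ onward. This gives the stated inequalities between $x_1$ and $x_2$.

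Finally, $T$ is concave with $T(1)=2^p<4^p=T(-1)$. By (21), a point with $\Gamma=0$ and $v=1$ is optimal up to $o(\nu\alpha^p)$. The iterates from $\hat x$ onward therefore exceed the minimum by $O(\nu\alpha^p)$ if $\sigma^*=1$, and by $\Omega(\nu)$ if $\sigma^*=-1$. The difference $\max f-\min f$ lies between $2^{-O(d)}$ and $2^{O(d)}$. It suffices to take $\epsilon_0$ within a factor 2 of $\nu\alpha^{p/2}$. ∎

Proposition 1 also gives a consequence that needs no complexity assumption.

**Corollary 1** *For fixed rational $0<p<1$ and fixed $0<\beta\le1/2$, the number of iterations of potential reduction from the analytic center, with $\rho=2n/\epsilon$, is not bounded by any polynomial in the input length and $\log(1/\epsilon)$.*

This is consistent with the bound of [11], which is polynomial in $1/\epsilon$. We have proved hardness only. Exact iterates need not have short descriptions, so we make no claim of membership in PSPACE. Our proofs do not cover long steps, line searches, or methods that increase $\rho$ gradually.
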